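\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{parttwo}{Theorem~\ref{thm:main} (part 2)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\mathbf k}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}

\title{Tight Bounds for Adaptively Chosen High Sensitivity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ i.i.d.\ points can be used to estimate the expectations of about $n^2$ adaptively chosen functions of sensitivity $1/n$. Nissim and Stemmer~\cite{NS17} showed that the argument behind this fact also yields concentration for a \emph{fixed} function whose sensitivity is unbounded but has a controlled tail, even a heavy one.

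We determine how far their result extends to adaptively chosen functions. For every regular tail between Pareto and Gaussian, we give an integral formula for the number of queries that can be answered to constant accuracy, tight up to a constant factor. The number is $n^{2-2/s}$ for the tail $t^{-s}$ with $s>2$, it is $n^2/\log n$ for exponential tails, and it is $n^2$ for Gaussian tails. For the infinite variance tail $t^{-2}$ studied by Nissim and Stemmer it is $n/\log n$.

The impossibility results are unconditional and hold for every mechanism. They rest on a construction showing that unbounded sensitivity, however light its tail, lets the analyst force any mechanism to behave as if it were adding oblivious noise.
\end{abstract}

\section{Introduction}

In adaptive data analysis~\cite{DFHPRR15,HU14}, a mechanism holds a sample $S\sim\D^n$ from an unknown distribution $\D$ over a domain $X$. An analyst, who may know $\D$, presents queries $f_1,\dots,f_k:X^n\to\R$ one at a time, and sees the answer $a_j$ before choosing $f_{j+1}$. The mechanism is \emph{$(\alpha,\beta)$-accurate} for a class of queries if, for every $\D$ and every analyst confined to the class,
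\[
\Pr\big[\exists j:\ |a_j-f_j(\D^n)|>\alpha\big]\le\beta,
\qquad\text{where } f(\D^n)\triangleq\E_{S'\sim\D^n}[f(S')].
\]
For queries of low sensitivity, the number of rounds that can be supported is well understood.

\begin{theorem}[\cite{DFHPRR15,BNSSSU16,HU14,SU15}, informal]\label{thm:known}
Let $\alpha,\beta$ be small constants, and consider queries that change by at most $1/n$ when one entry of $S$ is replaced. On large domains, the best mechanism answers $\tilde\Theta(n^2)$ such queries.
\end{theorem}

The positive half of Theorem~\ref{thm:known} comes from differential privacy. Nissim and Stemmer~\cite{NS17} adapted its proof to functions of \emph{high} sensitivity, for which one only controls the tail of the change caused by resampling an entry. Their examples range from subgaussian tails~\cite{Kon14} to a Pareto tail of infinite variance. Their conclusion, however, concerns a single function fixed in advance, and they showed that a private algorithm can overfit a high sensitivity function.

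This leaves open how much of Theorem~\ref{thm:known} survives when the bound on the sensitivity is replaced by a tail bound, and the mechanism is arbitrary. We answer this question up to constant factors.

\subsection{Averages, Concentrated Queries, and Fingerprinting}

For \emph{averages} $f(S)=\frac1n\sum_i q(x_i)$, heavy tails cost little. The stable median of Feldman and Steinke~\cite{FS17} answers $\tilde\Omega(n^2)$ averages to constant accuracy whenever the summands have bounded variance and polynomially bounded means. Shenfeld and Ligett~\cite{SL23} showed that plain Gaussian noise also gives guarantees for unbounded, subgaussian summands. For bounded summands, the dependence on $\alpha$ was recently settled up to logarithmic factors~\cite{GLL26}. These results do not cover general functions of the whole sample.

At the other extreme, one may assume only that each query is \emph{concentrated}. With Hoeffding-type concentration, typical stability~\cite{BF16} supports about $n$ such queries. Rapoport, Cohen and Stemmer~\cite{RCS25} proved a matching limitation, for noise addition mechanisms and correlated samples. This is the closest impossibility result to ours. For i.i.d.\ samples and the classes considered here, we know of no earlier guarantee substantially above $n$, and of no earlier attack on all mechanisms that improves on the $O(n^2)$ fingerprinting attack of~\cite{SU15}.

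\subsection{Our Results}

\paragraph{Notation.} We write $S^{(i\leftarrow y)}$ for the result of overwriting entry $i$ of $S$ with $y$. A tail is described by a function $\psi$ with $\psi(t)=0$ for $t\le1$ and
\[
\psi(t)=\int_1^t h(x)\,\frac{dx}{x}\qquad\text{for } t\ge1 .
\]
Thus a constant $h\equiv s$ gives the Pareto tail $e^{-\psi(t)}=t^{-s}$, and $h(t)=3t^2$ gives a Gaussian tail.

\begin{definition}\label{def:adm}
A function $f:X^n\to\R$ is \emph{$\psi$-admissible} for $\D$ if for every $S\in X^n$, $i\in[n]$ and $t\ge0$,
\[
\Pr_{y,z\sim\D}\Big[\,\big|f(S^{(i\leftarrow y)})-f(S^{(i\leftarrow z)})\big|>t/n\Big]\le e^{-\psi(t)}.
\]
Let $k^*(n)$ be the largest $k$ such that every finite domain has a mechanism that is $(\alpha,\beta)$-accurate for $k$ adaptively chosen $\psi$-admissible queries. The mechanism is computationally unbounded and receives the full description of each query.
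\end{definition}

The requirement is imposed on every $S$, even outside the support of $\D^n$, like the stronger of the two hypotheses in~\cite[Theorem~1.2]{NS17}. (Conditions of this form also appear in~\cite{MP21}.) If $W$ is a random variable with $\Pr[W>t]=e^{-\psi(t)}$, then an admissible function satisfies both of those hypotheses, with $\lambda=t/n$, $\Delta=\E[W\one_{W>t}]/n$ and $\tau=\E[W]/n$, for every $t\ge\E[W]$.

We call $\psi$ \emph{regular} if $h$ is nondecreasing, $h(1)>2$, and $h(t)/t^2$ is nonincreasing. These are the tails that lie, in a monotone way, between a power law of finite variance and a Gaussian. For $r\ge2$, let $t_r$ be the solution of $e^{-\psi(t_r)}=1/r$, and define
\[
J(r)\triangleq\int_{t_r}^{r}\frac{\psi'(t)}{t^2}\,dt .
\]

\begin{theorem}[part 1]\label{thm:main}
Fix $\alpha>0$, $\beta\in(0,1)$ and a regular $\psi$. Then
\[
k^*(n)=\Theta\Big(n^2\cdot\min_{2\le r\le n}J(r)\Big).
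\]
\end{theorem}

To see where the integral comes from, suppose that the analyst has trapped some sample points in a set of measure $e^{-\psi(t)}$. It may give the elements of this set weight about $t/n$, and then each accurate answer reveals about $(t/n)^2$ bits on each trapped point. Shrinking the set by a factor $e^{-d\psi}$ therefore takes about $n^2\,d\psi/t^2$ queries, and a smaller set may carry a larger weight. The analyst starts from an arbitrary set of measure $1/r$, which holds about $n/r$ sample points, and wins once their weight reaches about $r/n$.

Without a finite variance it is better to search many tiny sets, and the answer changes.

\begin{parttwo}
Fix $\alpha>0$ and $\beta\in(0,1)$, and let $h\equiv s$. Then $k^*(n)=\Theta(n/\log n)$ for $s=2$, and $k^*(n)=\Theta(n^{s-1})$ for $1<s<2$.
\end{parttwo}

The resulting rates, computed in Section~\ref{sec:apps}, are as follows.
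\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Tail of the sensitivity & Order of $k^*(n)$\\\hline
$t^{-s}$, \ $1<s<2$ & $n^{s-1}$\\
$t^{-2}$ \ (the tail in \cite[Section 4.2]{NS17}) & $n/\log n$\\
$t^{-s}$, \ $s>2$ & $n^{2-2/s}$\\
$\exp(-\Theta(t^\theta))$, \ $0<\theta<2$ & $n^2/(\log n)^{2/\theta-1}$\\
$\exp(-\Theta(t^2/\log^2t))$ & $n^2/\log\log n$\\
$\exp(-\Theta(t^2/\log t))$ & $n^2$\\
$\exp(-\Theta(t^2))$ \ (the tail in \cite[Section 4.1]{NS17}) & $n^2$
\end{tabular}
\end{center}
So subgaussian sensitivity supports the same quadratic number of queries as bounded sensitivity, and it is nearly the heaviest tail that does: $k^*(n)=o(n^2)$ whenever $\int^\infty\psi'(t)t^{-2}dt$ converges. For every power law with $s>2$, general functions are polynomially harder than averages.

Two remarks on scope are in order. First, the constants depend on $\alpha,\beta,\psi$, and we do not optimize this dependence. Second, the attack on arbitrary mechanisms uses a very large domain, and it uses the fact that the exceptional pairs $(y,z)$ in Definition~\ref{def:adm} may depend on $S$. In the narrower model of~\cite{Kon14} and~\cite[Sections 4.1--4.2]{NS17}, where one bound $\rho(y,z)$ serves all $S$, our mechanism still applies, but we prove it optimal only among mechanisms that add oblivious noise.

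\section{Preliminaries}

Throughout, $\alpha,\beta,\psi$ are fixed and $n$ is sufficiently large. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $\alpha,\beta,\psi$. We write $x_+=\max\{x,0\}$.

\subsection{Concentration Bounds}

We use two standard inequalities. By the Azuma--Hoeffding inequality, a sum of $\ell$ martingale differences, each bounded by $M$ in absolute value, is at least $x>0$ with probability at most $\exp(-x^2/(2\ell M^2))$. By the Chernoff bound, a binomial variable with mean $\mu$ is below $3\mu/4$ with probability at most $e^{-\mu/32}$.

\subsection{Regular Tails}

For a regular $\psi$ put $s=h(1)>2$ and $\kappa(t)=h(t)/t^2$, so that $J(r)=\int_{t_r}^r\kappa(t)\,dt/t$. The monotonicity of $h$ and $\kappa$ gives, for $1\le t\le t'$,
\begin{equation}\label{eq:reg}
h(t)\ln\frac{t'}t\le\psi(t')-\psi(t)\le h(t')\ln\frac{t'}t,
\qquad
\kappa(t')\le\kappa(t)\le\Big(\frac{t'}t\Big)^2\kappa(t').
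\end{equation}
In particular $t_r\le\sqrt r$. The next claim, proved in the appendix, says that the exact limits of integration in $J$ matter little.

\begin{claim}\label{clm:J}
Let $\psi$ be regular, $r\ge2$ and $K\ge1$.
\begin{enumerate}
\item[(a)] $J(r)\ge\kappa(t_r)/4\ge1/(2r)$.
\item[(b)] If $\max\{1,t_r/K\}\le w\le w'\le Kr$, then $\kappa(w)+\int_w^{w'}\kappa(t)\,dt/t\le C_KJ(r)$, where $C_K$ depends only on $K$.
\item[(c)] If $r\ge K^{15}$, then $\int_{Kt_r}^{r^{2/3}}\kappa(t)\,dt/t\ge J(r)/(5K^2)$.
\end{enumerate}
\end{claim}

\section{Overfitting via Unbounded Sensitivity}\label{sec:attack}

This section proves the impossibility half of part~1 of Theorem~\ref{thm:main}. There are two steps.
\begin{enumerate}
\item We encode averages so that a mechanism can evaluate them on its whole sample but learns nothing about the individual terms. It then cannot clip outliers or keep a holdout set, and all that it can do is add noise.
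\item We attack noise addition by repeatedly shrinking a set of suspects while doubling their weight.
\end{enumerate}

\subsection{Definitions}

Let $H=2\alpha n$, and let $\nu$ be a distribution with full support on a finite set $\Omega$.

\begin{definition}
A function $g:\Omega\to\mathbb Z$ is \emph{light} if $\nu(2|g|>t)\le e^{-\psi(t)}/8$ for all $t\ge0$.
\end{definition}

\begin{definition}[Blind game]
A vector $z\in\R^k$ is fixed, and $\omega_1,\dots,\omega_n$ are drawn independently from $\nu$. All of these are hidden from a randomized attacker. In round $j\in[k]$ the attacker chooses a light function $g_j$ and observes
\[
o_j=z_j+\sum_{i=1}^n\big(g_j(\omega_i)-\E_\nu g_j\big).
\]
The attacker \emph{wins} if $|o_j|>H$ for some $j$.
\end{definition}

The average of a light function is admissible. Hence an attacker that wins for every $z$ defeats, using averages alone, every mechanism that adds noise chosen independently of the sample and the queries. We now extend this to all mechanisms.

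\subsection{From the Blind Game to Arbitrary Mechanisms}

Masking queries with keys stored in the records goes back to~\cite{HU14,SU15}. We use separate keys for each set of $n$ records, as in ad hoc secure computation~\cite{BIK17}. The difficulty is that the masked query has to remain admissible when some records carry wrong keys. We handle this by letting the records check one another against a secret symmetric matrix, an algebraic device familiar from Blom's key distribution scheme~\cite{Blom84}.

\begin{lemma}[Reduction]\label{lem:red}
Let $\gamma>0$, and suppose that an attacker wins the $k$-round blind game with probability at least $1-\gamma$ for every $z$. Then there is a finite domain $X$ with the following property. For every mechanism there are a distribution $\D$ and an analyst asking $k$ admissible queries such that, with probability at least $1-2\gamma$, some answer has error more than $\alpha$.
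\end{lemma}

\begin{proof}
Let $G$ be a positive integer bounding all the $|g_j|$. It exists because $\Omega$ is finite and $\psi$ is unbounded. Put $R=\lceil4knG/\gamma\rceil$ and $R'=R+2nG$. We choose an integer $N$ and a prime $q>R'$, both sufficiently large in terms of all the other parameters.

\paragraph{The distribution.} Let $\mathcal T$ be the family of $n$-element subsets of $[N]$. Let $I$ be the disjoint union of $[N]$, of $[k]\times\mathcal T$, and of a set $I_0$ of size $n$. Denote the standard basis vectors of $\F_q^I$ by $e_l$. The domain is $X=[N]\times(\F_q^I)^3$, and we call $l$ the \emph{label} of the record $(l,\bk,\bu,\bv)$.

Draw a uniformly random symmetric matrix $A\in\F_q^{I\times I}$. Independently, draw i.i.d.\ types $\omega(1),\dots,\omega(N)\sim\nu$. A record is \emph{genuine} if $\bk=Ae_l$ and $\bv=A\bu$, and $\D$ is uniform on the genuine records. Two records are \emph{compatible} if
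\[
l\ne l',\qquad \langle\bk,\bu'\rangle=\bv'[l],\qquad\langle\bk',\bu\rangle=\bv[l'],\qquad\langle\bv,\bu'\rangle=\langle\bv',\bu\rangle .
\]
Genuine records with different labels are compatible, since $A$ is symmetric. On the other hand, compatibility with a genuine record $(l',\bk',\bu',\bv')$ requires $\langle\bk-Ae_l,\bu'\rangle=\langle\bv-A\bu,\bu'\rangle=0$. So every record that is not genuine is compatible with a draw from $\D$ with probability at most $1/q$.

\paragraph{The queries.} The analyst simulates the attacker. Given $g_j$, it draws $\mu_j$ uniformly from $U=\{nG,\dots,nG+R-1\}$ and forms the table
\[
c_j(T)=\mu_j+\sum_{l\in T}\Big(g_j(\omega(l))+A[(j,T),l]\Big)\pmod q,\qquad T\in\mathcal T.
\]
Suppose that the records of $S$ are pairwise compatible, with label set $T$ and keys $\bk_1,\dots,\bk_n$, and that $c_j(T)-\sum_i\bk_i[(j,T)]$ is congruent modulo $q$ to some $y\in\{0,\dots,R'\}$. Then set $f_j(S)=y/n$. In all other cases set $f_j(S)=0$. The function $f_j$ is determined by $j$ and $c_j$. On genuine records with distinct labels $l_1,\dots,l_n$ it satisfies
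\begin{equation}\label{eq:decode}
nf_j(S)=\mu_j+\sum_ig_j(\omega(l_i)).
\end{equation}
On receiving $a_j$, the analyst gives the attacker $o_j=na_j-\mu_j-n\E_\nu g_j$.

\paragraph{Admissibility.} Let $\hat\nu$ be the empirical distribution of the $N$ types. Call the types \emph{typical} if $\hat\nu\le2\nu$ and $\|\hat\nu-\nu\|_1\le\alpha/(2G)$. For large $N$ this holds with probability at least $1-\gamma/4$. Assume that it does, fix $S\in X^n$ and $i$, and consider the records of $S$ other than the $i$th.
\begin{itemize}
\item If two of them are incompatible, then $f_j(S^{(i\leftarrow y)})=0$ for all $y$.
\item If one of them is not genuine, then $f_j(S^{(i\leftarrow y)})=0$ except with probability $1/q$ over $y\sim\D$.
\item Otherwise, \eqref{eq:decode} applies to $S^{(i\leftarrow y)}$ except with probability $n/N$.
\end{itemize}
As $g_j$ is light, in each case the probability in Definition~\ref{def:adm} is at most
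\[
2\hat\nu(2|g_j|>t)+\frac2q+\frac{2n}N\le\frac{e^{-\psi(t)}}2+\frac2q+\frac{2n}N .
\]
It is zero for $t\ge R'$. Hence $f_j$ is admissible once $2/q+2n/N\le e^{-\psi(R')}/2$. Also, by~\eqref{eq:decode},
\[
\big|nf_j(\D^n)-\mu_j-n\E_\nu g_j\big|\le\alpha n/2+R'n^2/N\le\alpha n .
\]
For typical types, therefore, $|o_j|>H$ implies $|a_j-f_j(\D^n)|>\alpha$.

\paragraph{What the sample reveals.} We no longer condition on the types. With probability at least $1-n^2/N-1/(q-1)\ge1-\gamma/4$, the labels $l_1,\dots,l_n$ of the mechanism's sample are distinct, and the restrictions of its vectors $\bu_1,\dots,\bu_n$ to $I_0$ form a basis of $\F_q^{I_0}$. Condition on such a sample $S$, with label set $T_S$. Call the entries $A[(j,T),l]$ with $l\in[N]\setminus T_S$ \emph{hidden}. We claim that they are still independent and uniform.

Indeed, $A$ is now uniform on a coset of the space $V$ of symmetric matrices that annihilate all the $e_{l_i}$ and $\bu_i$. It suffices to show that $V$ realizes every assignment to the hidden entries. Let $E$ be the symmetric matrix that has the given assignment on these entries and their transposes, and is zero elsewhere. Then $Ee_{l_i}=0$ for all $i$. Let $\pi$ be the linear map that annihilates $\bu_1,\dots,\bu_n$ and fixes every basis vector indexed outside $I_0$. Then $\pi^{\mathsf T}E\pi$ lies in $V$ and agrees with $E$ on the hidden entries. This proves the claim.

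\paragraph{Simulating the blind game.} Let $y_j=\mu_j+\sum_ig_j(\omega(l_i))$. Given everything drawn before $\mu_j$, the law of $y_j$ is within total variation distance $nG/R$ of uniform on $U$. At a total cost of $\gamma/4$, we may therefore draw the $y_j$ independently and uniformly from $U$, and define $\mu_j$ from $y_j$.

In this experiment $c_j(T_S)$ is a function of $y_j$ and $S$. Every other $c_j(T)$ is masked by a hidden entry that is used nowhere else. Consequently, the tables and the values $y_j$ are jointly independent of the types and of the attacker's coins. The same is then true of the vector $z$ defined by $z_j=na_j-y_j$. Finally,
\[
o_j=z_j+\sum_i\big(g_j(\omega(l_i))-\E_\nu g_j\big),
\]
so conditioned on $z$ we have exactly the blind game.

Adding up the losses, with probability at least $1-2\gamma$ the types are typical and some $|o_j|$ exceeds $H$. By averaging, we can fix $A$ and typical types for which this remains true.
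\end{proof}

\subsection{Multi Scale Amplification}

Our attacks combine the correlation scores of fingerprinting codes~\cite{Tar03,SU15} with elimination in stages, as in adaptive sensing~\cite{HCN11}. An element $\omega\in\Omega$ consists of a \emph{class} and of independent uniform signs $\xi_1(\omega),\dots,\xi_k(\omega)$, which are also independent of the class. Fix an integer $K\ge8$ that is large in terms of $\beta$.

\begin{framed}
\noindent\textbf{Procedure Ladder}\\
\textbf{Input:} a class $A_0\subseteq\Omega$, a starting round, positive integer weights $w_b=2^bw_0$ for $0\le b\le B$, and numbers $\gamma_0,\dots,\gamma_{B-1}\ge1$.
\begin{enumerate}
\item For $b=0,\dots,B-1$, run a phase of $\ell_b=\lceil8\gamma_b(H+w_b)^2/w_b^2\rceil$ rounds. In round $j$ of the phase use the function $w_b\,\xi_j\one_{A_b}$. Then, summing over the rounds of the phase, set
\[
A_{b+1}=\Big\{\omega\in A_b:\ \sum_j\xi_j(\omega)\,o_j\ge\ell_bw_b/2\Big\}.
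\]
\item In each of $K$ closing rounds use the function $\sigma w_B\one_{A_B}$, where $\sigma$ is a fresh uniform sign.
\end{enumerate}
\end{framed}

The attacker may run several ladders on disjoint classes, possibly at the same time, and $g_j$ is then the sum of their functions. After winning it uses only the zero function.

\begin{lemma}\label{lem:ladder}
For every $z$, each ladder has the following properties.
\begin{enumerate}
\item[(a)] If phase $b$ ends before the attacker has won, then $\nu(A_{b+1})\le e^{-\gamma_b}\nu(A_b)$.
\item[(b)] Condition on the classes of $\omega_1,\dots,\omega_n$, and let $\omega_i\in A_0$. The probability that the attacker never wins and $\omega_i\notin A_B$ is at most $\sum_be^{-\gamma_b}$.
\item[(c)] If $w_B\big(|\{i:\omega_i\in A_B\}|-n\nu(A_B)\big)>H$ when the closing rounds begin, then the conditional probability of never winning is at most $2^{-K}$.
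\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the observations, which are at most $H$ in absolute value. Membership in $A_b$ does not involve the signs of phase $b$. Azuma--Hoeffding, applied to these signs, bounds the surviving fraction by $\exp(-\ell_bw_b^2/(8H^2))\le e^{-\gamma_b}$.

(b) Reveal the signs of the sample and the attacker's coins round by round, revealing $\xi_j(\omega_i)$ last in round $j$. If $\omega_i\in A_b$, then in phase $b$ we have $o_j=y_j+w_b\xi_j(\omega_i)$, where $y_j$ is determined before $\xi_j(\omega_i)$ is revealed. If the attacker never wins, then $|y_j|\le H+w_b$, and the score of $\omega_i$ equals
\[
\ell_bw_b+\sum_j\xi_j(\omega_i)\,y_j\one\{|y_j|\le H+w_b\}.
\]
The last sum is a martingale. It is below $-\ell_bw_b/2$ with probability at most $e^{-\gamma_b}$. Now sum over $b$.

(c) In a closing round $o_j=y+\sigma x$, where $x>H$ and $\sigma$ is independent of $(x,y)$ and of the past. At most one of $y+x$ and $y-x$ lies in $[-H,H]$.
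\end{proof}

\begin{theorem}\label{thm:attack}
If $\psi$ is regular, then $k^*(n)=O(n^2J(r))$, uniformly over $2\le r\le n$.
\end{theorem}

\begin{proof}
We use a single ladder, with
\[
w_0=\max\Big\{1,\Big\lfloor\frac{t_r}{2K}\Big\rfloor\Big\},\qquad
p=\nu(A_0)=\frac{e^{-\psi(2w_0)}}8,\qquad
\gamma_b=\psi(4w_b)-\psi(2w_b)+b+K .
\]
If $t_r\ge2K$, then $2w_0\le t_r/K$, and \eqref{eq:reg} gives $p\ge K^2/(8r)\ge K/r$. Otherwise $p$ is the constant $e^{-\psi(2)}/8$. In both cases $pn\ge K$ and $1/p=O(r)$. Let $B$ be the least positive integer with $w_B\ge8H/(pn)=16\alpha/p$. Then $w_B=O(r)$.

By Lemma~\ref{lem:ladder}(a), until the attacker wins we have $\nu(A_b)\le e^{-\psi(2w_b)}/8$. All of its functions are therefore light. We also have $\nu(A_B)\le e^{-K}p\le p/4$.

Except with probability $e^{-K/32}$, at least $3pn/4$ sample points lie in $A_0$. By Lemma~\ref{lem:ladder}(b) and Markov's inequality, the probability that the attacker never wins and more than $pn/4$ of them are eliminated is at most $8e^{-K}$. If at least $pn/2$ of them survive, the quantity in Lemma~\ref{lem:ladder}(c) is at least $w_Bpn/4>H$. So the attacker loses with probability at most $\gamma=e^{-K/32}+8e^{-K}+2^{-K}$. For large $K$ we have $1-2\gamma>\beta$, and Lemma~\ref{lem:red} rules out an accurate mechanism.

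It remains to count the rounds. Since $w_b=O(n)$, we have $\ell_b=O(\gamma_bn^2/w_b^2)$. By~\eqref{eq:reg}, $\gamma_b\le16h(w_b)+b+K$. Moreover, $\sum_b(b+K)/w_b^2=O(\kappa(w_0))$. The number of rounds is thus
\[
K+O\Big(n^2\sum_{b<B}\kappa(w_b)\Big)
=K+O\Big(n^2\kappa(w_0)+n^2\int_{w_0}^{w_B}\kappa(t)\frac{dt}t\Big)=O(n^2J(r)),
\]
where we used $w_0\ge t_r/(4K)$ and Claim~\ref{clm:J}(a,b).
\end{proof}

\section{Applications}\label{sec:apps}

We now evaluate the formula for specific tails, and then adapt the attack to tails of infinite variance. The matching mechanism appears in Section~\ref{sec:mech}.

\subsection{Example: From Pareto to Gaussian Tails}

Each of the following choices of $h$ is regular. Recall that $t_r\le\sqrt r$, and note that $J$ is positive and continuous on $[2,\infty)$.
\begin{itemize}
\item For $h\equiv s>2$ we get $J(r)=\frac s2(r^{-2/s}-r^{-2})$. Hence $k^*(n)=\Theta(n^{2-2/s})$.
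\item For $h(t)=3t^\theta$ with $0<\theta<2$ we get $t_r=\Theta((\ln r)^{1/\theta})$ and $J(r)=\Theta(t_r^{\theta-2})$. Hence $k^*(n)=\Theta(n^2(\ln n)^{1-2/\theta})$.
\item For $h(t)=3t^2/(1+\ln t)^a$ with $a\in\{0,1,2\}$ we get $J(r)=3\int_{\ln t_r}^{\ln r}(1+y)^{-a}dy$, and $\ln t_r=\Theta(\ln\ln r)$ for large $r$. If $a\le1$, then $J$ is bounded away from zero and $k^*(n)=\Theta(n^2)$. If $a=2$, then $k^*(n)=\Theta(n^2/\ln\ln n)$.
\end{itemize}
The factor $3$ plays no role here, since rescaling the queries only changes $\alpha$.

\subsection{Example: Overfitting Under Infinite Variance}

We prove the impossibility half of part~2 of Theorem~\ref{thm:main}. Let $w^*$ be the least power of two that is at least $4H$. We use many ladders, all with $w_B=w^*$ and $\gamma_b=b+K$. Each class will have measure at most $1/(2n)$, and their total measure will be between $K/n$ and $2K/n$.

Any such family wins with high probability. Except with probability $e^{-K}$, some sample point lies in one of the classes. By Lemma~\ref{lem:ladder}(b), the probability that the first such point is eliminated and the attacker never wins is at most $2e^{-K}$. If the point survives, then Lemma~\ref{lem:ladder}(c) applies, since $w^*(1-\frac12)>H$. So the attacker loses with probability at most $3e^{-K}+2^{-K}$. By Lemma~\ref{lem:red}, we only need a short schedule whose functions are light.

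\paragraph{The case $1<s<2$.} Take $B=0$ and classes of measure $p=(2w^*)^{-s}/8$, and run $\lceil K/(pn)\rceil$ ladders one after another. The functions are light, and there are $O(n^{s-1})$ rounds.

\paragraph{The case $s=2$.} Here many starting weights are equally efficient, and we can use all of them at once. Open a \emph{track} for every power of two $w\in[n^{2/3},n^{5/6}]$, and let $L=\Theta(\log n)$ be the number of tracks. On track $w$ run $\lceil100Kw^2/(nL)\rceil$ ladders one after another, each with $w_0=w$ and with its own class of measure $1/(100w^2)$. Each of these ladders takes $O(n^2/w^2)$ rounds. Running the tracks in parallel therefore takes $O(n/L)$ rounds.

In any round, each track has at most one active ladder, and every completed phase shrinks a ladder's set by a factor of at least $8$. Hence for every power of two $v$,
\[
\nu(|g_j|=v)\le\sum_{b\ge0}\frac{8^{-b}}{100\,(2^{-b}v)^2}=\frac1{50v^2}.
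\]
Summing over $v>t/2$ gives $\nu(2|g_j|>t)\le16/(150t^2)\le1/(8t^2)$ for $t\ge1$. For $t<1$ the event is the same as for $t=1$. So $g_j$ is light, and $k^*(n)=O(n/\log n)$.

\section{Answering High Sensitivity Queries}\label{sec:mech}

We show that the attacks above are optimal. Gaussian noise would need a variance that decreases with $k$ in order to keep all $k$ answers accurate. To avoid this loss we borrow from Dagan and Kur~\cite{DK22} the idea of a density that decays smoothly towards the ends of an interval.

For regular $\psi$ put $\eta=(s-2)/(6s)$ and $m=\lceil4/\eta\rceil$. In the setting of part~2 put $m=2$.

\begin{framed}
\noindent\textbf{The Mechanism}\\
Answer $f_j$ with $a_j=f_j(S)+\frac\alpha2Z_j$, where the $Z_j$ are independent with density proportional to $\varphi^2$, and
\[
\varphi(z)=(1-|z|)_+^m+n^{-2}e^{-|z|}.
\]
\end{framed}

We fix the analyst's coins. Let $\PP$ be the law of $S=(x_1,\dots,x_n)$ together with the answers, and let $\FF_j$ be generated by $S,a_1,\dots,a_j$. Let $p$ be the density of $\frac\alpha2Z_j$, and let $p_v(z)=p(z-v)$. The next two claims are proved in the appendix. The second is a weak form of the chain rule for Hellinger distance (see~\cite{Jay09}).

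\begin{claim}\label{clm:noise}
We have $\Pr[|Z_j|>1]\le Cn^{-4}$ and $\int(\sqrt{p_v}-\sqrt p)^2\le C\min\{1,v^2\}$. If $\psi$ is regular, $|v|\le2n^{-\eta}$ and $1\le\lambda\le\ln^4n$, then $\int p_v\,(p_v/p)^\lambda\le\exp(C\lambda^2v^2)$.
\end{claim}

\begin{claim}\label{clm:tv}
Let $\PP'$ be the law of the interaction in which the $j$th answer is $f_j(S)-v_j+\frac\alpha2Z_j$, where $v_j$ is $\FF_{j-1}$-measurable. Then the total variation distance between $\PP$ and $\PP'$ is at most $C\big(\sum_j\E'[\min\{1,v_j^2\}]\big)^{1/3}$.
\end{claim}

Recall that $\Pr[W>t]=e^{-\psi(t)}$. Call a random variable $Y$ \emph{dominated} if $\E\Phi(|Y|)\le\E\Phi(W)$ for every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$. For a function $f$ define
\[
d_i(f,S)=n\cdot\E_{x'_i,\dots,x'_n\sim\D}\big[f(x_1,\dots,x_i,x'_{i+1},\dots,x'_n)-f(x_1,\dots,x_{i-1},x'_i,\dots,x'_n)\big],
\]
so that $f(S)-f(\D^n)=\frac1n\sum_id_i(f,S)$. Suppose that $f$ is admissible, and that $x_i\sim\D$ is independent of the pair consisting of $f$ and the other entries. Then $d_i(f,S)$ has mean zero, and it is dominated by Jensen's inequality.

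\subsection{Single Record Likelihood Bound}

In this subsection $\psi$ is regular. We first record what domination implies.

\begin{claim}\label{clm:dom}
If $Y_1,\dots,Y_\ell$ are dominated and arbitrarily dependent, then $\Pr[\sum_jY_j^2>4\ell t^2]\le Ce^{-\psi(t)}$ for all $t>0$.
\end{claim}

\begin{proof}
We may assume that $t\ge1$. By Markov's inequality, convexity and~\eqref{eq:reg}, the probability is at most
\[
\frac{\E\big(\frac1\ell\sum_jY_j^2-t^2\big)_+}{3t^2}\le\frac{\E(W^2-t^2)_+}{3t^2}\le\frac{e^{-\psi(t)}}{3t^2}\int_t^\infty2x\Big(\frac tx\Big)^sdx=\frac{2e^{-\psi(t)}}{3(s-2)}.\qedhere
\]
\end{proof}

Fix $i\in[n]$. As in leave-one-out notions of stability~\cite{FS18}, we compare $\PP$ with an interaction that ignores $x_i$. Let
\[
Y_j=n\big(f_j(S)-\E_{z\sim\D}f_j(S^{(i\leftarrow z)})\big),
\]
and let $\PP_i$ be the law of the interaction with answers $f_j(S)-Y_j/n+\frac\alpha2Z_j$. Under $\PP_i$ the record $x_i$ is independent of the other records and the transcript, so every $Y_j$ is dominated. Let $\Lambda_j$ be the density of $\PP$ with respect to $\PP_i$ on $\FF_j$, so that $\Lambda_0=1$.

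Under $\PP$ the $Y_j$ need not be dominated, which is exactly what the ladder exploits. The next lemma limits the speed of this feedback.

\begin{lemma}[Single scale]\label{lem:single}
There is a constant $c_1\in(0,1]$ such that the following holds. Let $1\le t\le n^{2/3}$ and $\eps=h(t)/8$, and let $0\le j_0\le j_1\le k$ satisfy $j_1-j_0\le c_1n^2\kappa(t)$. Then for every real $L$,
\[
\PP\big[\ln\Lambda_{j_0}\le L\ \text{ and }\ \ln\Lambda_{j_1}>L+\eps\big]\le Ce^{L+\eps-\psi(t)}.
\]
\end{lemma}

\begin{proof}
Write $h=h(t)$, $\ell=c_1n^2h/t^2$ and $A=\lceil\ln n\rceil$. For $j_0\le j\le j_1$ let $V_j=\sum_{j_0<j'\le j}Y_{j'}^2$, except that $V_j=\infty$ if one of these $|Y_{j'}|$ exceeds $2n^{1-\eta}$. For $0\le a\le A$ define
\[
\tau_a=\max\big\{j\in[j_0,j_1]:\ V_j\le4\ell\,(2^{-a}t)^2\big\},\qquad E_a=\{\tau_a<j_1\}.
\]
Let $\tau_{A+1}=j_0$, and let $E_{A+1}$ be the sure event. Since $Y_{j+1}$ is $\FF_j$-measurable, $\tau_{A+1}\le\dots\le\tau_0$ are stopping times, and $E_a\in\FF_{\tau_a}$.

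We first bound $\PP_i[E_a]$. Put $x=n/t\ge n^{1/3}$. By~\eqref{eq:reg},
\[
\psi(n^{1-\eta})-\psi(t)\ge h(1-3\eta)\ln x=h\big(\tfrac12+\tfrac1s\big)\ln x .
\]
Also $\ell\le hx^2\le hx^{2h/s}$. Hence, for large $n$,
\[
\ell\,e^{-\psi(n^{1-\eta})}\le h\,x^{-h(1/2-1/s)}e^{-\psi(t)}\le he^{-h}e^{-\psi(t)}\le e^{-\psi(t)}.
\]
Applying Claim~\ref{clm:dom} to the whole sum and to each single term, we get
\[
\PP_i[E_a]\le Ce^{-\psi(2^{-a}t)}+C\ell e^{-\psi(n^{1-\eta})}\le Ce^{ah-\psi(t)}.
\]
The final bound also holds for $a=A+1$, because $\psi(t)\le h\ln t$. Let $E'_a=E_a\cap\{\ln\Lambda_{\tau_a}\le L+\eps\}$. Changing measure at time $\tau_a$ yields
\begin{equation}\label{eq:Ea}
\PP[E_a']\le Ce^{ah}\,e^{L+\eps-\psi(t)}\qquad(0\le a\le A+1).
\end{equation}

Next we bound the growth of $\Lambda$ between consecutive stopping times. For $0\le a\le A$ let
\[
U_a=\ln\Lambda_{\tau_a}-\ln\Lambda_{\tau_{a+1}},\qquad\eps_a=\frac{\eps}{(a+1)(a+2)},\qquad\lambda_a=24(a+1)^2(a+2).
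\]
In the rounds $\tau_{a+1}<j\le\tau_a$, the shifts $Y_j/n$ are at most $2n^{-\eta}$ in absolute value, and their squares sum to at most $4c_1h4^{-a}$. By Claim~\ref{clm:noise}, the process $\Lambda_j^{\lambda_a}\exp(-C\lambda_a^2V_j/n^2)$ is a $\PP$-supermartingale during these rounds. As $\lambda_a\eps_a=3(a+1)h$, Markov's inequality gives
\begin{equation}\label{eq:Ua}
\PP\big[U_a>\eps_a\mid\FF_{\tau_{a+1}}\big]\le\exp\big(-3(a+1)h+4Cc_1\lambda_a^24^{-a}h\big)\le e^{-2(a+1)h}.
\end{equation}
The last step holds for a small constant $c_1$, since $\sup_a\lambda_a^24^{-a}<\infty$.

Now suppose that the event in the lemma occurs, and note that $\sum_a\eps_a\le\eps$. If $U_a\le\eps_a$ for all $a$, then $\ln\Lambda_{\tau_0}\le L+\eps$, so $\tau_0<j_1$ and $E_0'$ occurs. Otherwise, take the largest $a$ with $U_a>\eps_a$. Then $\ln\Lambda_{\tau_{a+1}}\le L+\eps$ and $\tau_{a+1}<j_1$, so $E'_{a+1}$ occurs. By~\eqref{eq:Ea} and~\eqref{eq:Ua}, the total probability is at most
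\[
Ce^{L+\eps-\psi(t)}\Big(1+\sum_{a\ge0}e^{-(a+1)h}\Big)\le2Ce^{L+\eps-\psi(t)}.\qedhere
\]
\end{proof}

\begin{lemma}[Multi scale]\label{lem:multi}
Let $K\ge1$, let $(2K)^{15}\le r\le n$, and let $k\le c_1n^2J(r)/(40K^2)$. If $d$ is dominated under $\PP_i$, then
\[
\PP\big[|d|>2r^{2/3}\big]\le\frac C{K^2r},
\]
where $C$ does not depend on $K$ or $r$.
\end{lemma}

\begin{proof}
Let $w_b=2^bKt_r$, and let $B$ be the largest index with $w_B\le r^{2/3}$. Note that $B\ge1$. By Claim~\ref{clm:J}(c),
\[
\sum_{b=1}^B\lfloor c_1n^2\kappa(w_b)\rfloor\ge\frac{c_1n^2}2\int_{2Kt_r}^{r^{2/3}}\kappa(t)\frac{dt}t\ge k .
\]
So we can divide the rounds into $B$ consecutive blocks, possibly empty, such that Lemma~\ref{lem:single} applies to block $b$ with $t=w_b$. Let $L_b=\sum_{b'=1}^bh(w_{b'})/8$. Since
\[
\psi(w_b)-\psi(w_{b-1})=\int_{w_b/2}^{w_b}\kappa(t)\,t\,dt\ge\tfrac38h(w_b),
\]
we have $L_b\le(\psi(w_b)-\psi(w_0))/3$. Together with~\eqref{eq:reg}, this gives
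\[
e^{L_b-\psi(w_b)}\le e^{-\psi(w_0)}\,e^{-\frac23(\psi(w_b)-\psi(w_0))}\le\frac{2^{-b}}{K^2r}.
\]
If $\ln\Lambda_k>L_B$, then there is a first block $b$ at whose end $\ln\Lambda$ exceeds $L_b$. Summing Lemma~\ref{lem:single} over $b$, with $L=L_{b-1}$, shows that this has probability at most $C/(K^2r)$. On the other hand, by Claim~\ref{clm:dom},
\[
\PP\big[|d|>2r^{2/3},\ \ln\Lambda_k\le L_B\big]\le e^{L_B}\,\PP_i[|d|>2w_B]\le Ce^{L_B-\psi(w_B)}\le\frac C{K^2r}.\qedhere
\]
\end{proof}

\subsection{Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Given Theorem~\ref{thm:attack}, it remains to prove that the mechanism is accurate for $k\le cn^2\min_{2\le r\le n}J(r)$, where $c>0$ is a small constant. We use two more constants, $M\ge2^{11}$ and $K\ge1$, and we require $c\le c_1/(40K^2)$. Below, $C$ does not depend on $M$, $K$ or $c$.

We select a single query, following the monitor argument of~\cite{BNSSSU16} with the null output of~\cite{NS17}. Let $\mathsf{Fail}$ be the event that some answer has error more than $\alpha$. If it occurs, let $f^*$ be the first such query $f_j$, multiplied by the sign of $a_j-f_j(\D^n)$. Otherwise let $f^*=0$. Then $f^*$ is admissible and is determined by the transcript. So $d_i=d_i(f^*,S)$ has mean zero and is dominated under $\PP_i$.

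Let $\bar d_i$ be $d_i$ clipped to $[-M,M]$. Under $\PP_i$ its mean is at most $\E[W^2]/M$. By Claim~\ref{clm:tv}, the distance between $\PP$ and $\PP_i$ is at most $C(k/n^2)^{1/3}\le Cc^{1/3}$. Hence, under $\PP$,
\[
\E[\bar d_i]\le C/M+CMc^{1/3}.
\]
Let $\hat d_i=(\min\{|d_i|,2n^{2/3}\}-M)_+$. Lemma~\ref{lem:multi}, applied with $1$ in place of $K$ and with $r=(x/2)^{3/2}$, gives $\PP[|d_i|>x]\le Cx^{-3/2}$ for $M\le x\le2n^{2/3}$. Integrating, $\E[\hat d_i]\le C/\sqrt M$.

Let $\mathsf{Bad}$ be the event that some $|d_i|$ exceeds $2n^{2/3}$ or some $|Z_j|$ exceeds $1$. By Lemma~\ref{lem:multi} with $r=n$, Claim~\ref{clm:noise} and a union bound, $\PP[\mathsf{Bad}]\le C/K^2+C/n^2$. Outside $\mathsf{Bad}$ we have $\frac\alpha2\one_{\mathsf{Fail}}\le f^*(S)-f^*(\D^n)=\frac1n\sum_id_i$. Since $\bar d_i\ge-M$, it always holds that
\[
\frac\alpha2\one_{\mathsf{Fail}}\le\frac1n\sum_i(\bar d_i+\hat d_i)+(M+\alpha)\one_{\mathsf{Bad}}.
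\]
Taking expectations,
\[
\frac\alpha2\,\PP[\mathsf{Fail}]\le\frac C{\sqrt M}+CMc^{1/3}+C(M+\alpha)\Big(\frac1{K^2}+\frac1{n^2}\Big).
\]
Choose $M$ large, then $K$ large, and then $c$ small. For large $n$ this gives $\PP[\mathsf{Fail}]\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The attacks were given in Section~\ref{sec:apps}. For accuracy, let $\PP'$ be the interaction with answers $f_j(\D^n)+\frac\alpha2Z_j$. Under $\PP'$ the queries are independent of $S$, and $\PP'[\mathsf{Fail}]\le Ckn^{-4}$.

Fix an admissible $f$, and write $v=f(S)-f(\D^n)=\frac1n\sum_id_i$ with $d_i=d_i(f,S)$. Clip each $d_i$ to $[-n,n]$, subtract its conditional mean given $x_1,\dots,x_{i-1}$, and let $v'$ be the average of the resulting martingale differences. The convex function $\Phi(x)=\int_0^x2\min\{y,n\}\,dy$ is at least both $\min\{x^2,n^2\}$ and $2n(x-n)_+$. By domination,
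\[
\E[v'^2]\le\frac1{n^2}\sum_i\E\min\{d_i^2,n^2\}\le\frac{\E\Phi(W)}n,
\qquad
\E|v-v'|\le\frac2n\sum_i\E(|d_i|-n)_+\le\frac{\E\Phi(W)}n .
\]
Since $\min\{1,v^2\}\le2v'^2+2|v-v'|$, we obtain
\[
\E\min\{1,v^2\}\le\frac8n\int_0^\infty\min\{y,n\}\min\{1,y^{-s}\}\,dy .
\]
This is $O(n^{1-s})$ for $1<s<2$ and $O((\log n)/n)$ for $s=2$. By Claim~\ref{clm:tv}, $\PP$ and $\PP'$ are within distance $\beta/2$ when $k$ is a small constant times $n^{s-1}$ or $n/\log n$, respectively.
\end{proof}

\appendix

\section{Regular Tails and the Noise Distribution -- Missing Details}

\begin{proof}[Proof of Claim~\ref{clm:J}]
(a) Since $t_r\le\sqrt r$, we have $r\ge\sqrt2\,t_r$. So $J(r)\ge h(t_r)\int_{t_r}^{\sqrt2t_r}t^{-3}dt=\kappa(t_r)/4$. Also $\kappa(t_r)\ge2/r$.

(b) By~\eqref{eq:reg} and (a), $\kappa\le K^2\kappa(t_r)\le4K^2J(r)$ on $[w,\infty)$. The part of $[w,w']$ outside $[t_r,r]$ has measure at most $2\ln K$ with respect to $dt/t$.

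(c) We have $r^{2/3}/K\ge r^{3/5}$ and $\kappa(Kt)\ge\kappa(t)/K^2$. The integral is therefore at least $K^{-2}\int_{t_r}^{r^{3/5}}\kappa(t)\,dt/t$. Because $t_r\le\sqrt r$, the initial segment $[t_r,r^{3/5}]$ carries at least a fifth of the $dt/t$ measure of $[t_r,r]$. As $\kappa$ is nonincreasing, it carries at least a fifth of $J(r)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:noise}]
The function $\varphi$ is Lipschitz, with $\|\varphi\|_2^2\ge2/(2m+1)$ and $\|\varphi'\|_2\le C$. The first statement follows from $\int_{|z|>1}\varphi^2\le n^{-4}$. The second follows from $\|\varphi(\cdot-v)-\varphi\|_2\le|v|\,\|\varphi'\|_2$ and the trivial bound $2$.

For the third, let $|z|<1$ and $x=1-|z|$. Considering separately $x\ge n^{-2/m}$ and $x<n^{-2/m}$, we get
\[
\frac{|\varphi'(z)|}{\varphi(z)}\le1+\frac{mx^{m-1}}{x^m+n^{-2}/e}\le1+em\,n^{2/m}.
\]
For $|z|>1$ the ratio equals $1$. Thus $\ln p$ is $Cn^{\eta/2}$-Lipschitz. For large $n$, the ratio $Q=p_v/p$ then satisfies $|\ln Q|\le Cn^{-\eta/2}\le1/\lambda$ everywhere. In this range Taylor's theorem gives
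\[
Q^{\lambda+1}\le1+(\lambda+1)(Q-1)+C\lambda^2(\sqrt Q-1)^2 .
\]
Integrate against $p$. The linear term vanishes, and the last term contributes at most $C\lambda^2v^2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:tv}]
Let $\delta_j=1-\int\sqrt{p\,p_{v_j}}$, which is at most $C\min\{1,v_j^2\}$ by Claim~\ref{clm:noise}. Define $\gamma$ by $\gamma^3=\sum_j\E'[\delta_j]$. We may assume that $0<\gamma<1$. Let $\tau$ be the largest $j\in\{0,\dots,k\}$ with $\delta_1+\dots+\delta_j\le\gamma^2$. This is a stopping time, and $\PP'[\tau<k]\le\gamma$ by Markov's inequality.

Let $\Lambda_j$ be the density of $\PP$ with respect to $\PP'$ on $\FF_j$. The process $\sqrt{\Lambda_j}\big/\prod_{j'\le j}(1-\delta_{j'})$ is a $\PP'$-martingale with mean $1$, and at time $\tau$ the product is at least $1-\gamma^2$. Hence $\E'\sqrt{\Lambda_\tau}\ge1-\gamma^2$. It follows that the restrictions of $\PP$ and $\PP'$ to $\FF_\tau$ are within total variation distance $\sqrt{1-(1-\gamma^2)^2}\le\sqrt2\,\gamma$. For every event $E\in\FF_k$ we have $E\cap\{\tau=k\}\in\FF_\tau$, and so $\PP'[E]-\PP[E]\le(\sqrt2+1)\gamma$.
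\end{proof}

\end{document}
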